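# The Critical Number of Subjects for Off-policy Evaluation in Doubly Inhomogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stationary environment, one long trajectory suffices to evaluate a policy at the rate $T^{-1/2}$. We ask how many are needed in the doubly inhomogeneous model of Bian, Shi, Qi and Wang when the latent individual and time effects depend on the action. We assume finite observation and action spaces, known randomization, and transition probabilities bounded away from zero. The number of subjects $N$ is fixed and $T\to\infty$.

We show that there is a finite critical number of subjects. With $K\ge3$ uniformly randomized actions and effective horizon $H$, the rate $T^{-1/2}$ is attainable when $N>3KH$. When $N\le (K-1)(1-2/K)H$, every estimator is polynomially slower in the worst case, however weak the time effects are. As the time effects weaken, our upper and lower thresholds agree up to the factor $1-2/K$.

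Near a time-homogeneous baseline, we bracket the threshold for an individual's value by spectral radii of explicit $K\times K$ matrices. Boundary cases aside, this criterion is exact when neither transitions nor randomization depend on the current observation. For such transitions, with uniform randomization and fixed spaces, time effects alone require order $\log H$ subjects in the worst case. Adding individual effects raises this to order $H$.

## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data collected under another policy. In a stationary Markov decision process (MDP), long follow-up can replace a large sample. Under mixing and coverage conditions, a fixed number of trajectories of length $T$ yields the rate $T^{-1/2}$ (Kallus and Uehara, 2022). This matters in mobile health, where a trial may follow a few dozen people through hundreds of decisions.

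***Motivation.*** Bian et al. (2023) let the transition law be a mixture of a main effect, a latent individual effect and a latent time effect. Their theory covers latent effects that do not depend on the action, with $N$ and $T$ both diverging. Their Section 3.2 proposes an extension in which the latent effects depend on the action, so that a treatment may work better for some people and on some days. They suggest that their method carries over directly.

In this extension every period brings new unknown treatment effects, and only $N$ subjects are available to measure them. Can long follow-up still replace a large sample, and if so, how many subjects does it take?

Existing results do not answer this question.

- For time-varying MDPs with identical subjects, Xie et al. (2019), Yin and Wang (2020) and Kallus and Uehara (2020) obtain guarantees as the number of trajectories grows.
- Yu et al. (2024) allow general two-way latent factors. Their error bound does not vanish for fixed $N$.
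- Hu and Wager (2023) treat hidden states that evolve separately for each subject. Their minimax rate is a slower-than-parametric power of $NT$, so no finite $N$ changes the exponent.
- Mehrabi and Wager (2024) find a transition between parametric and slower rates in stationary MDPs. It is governed by overlap and mixing rather than by $N$.

***Challenges.*** When the target policy reacts to the observation, its value contains products of time effects from arbitrarily many periods. The error in each factor does not shrink as $T$ grows. Replacing each factor by a consistent estimate is therefore impossible, and multiplying unbiased estimates may inflate the variance exponentially. A lower bound must also cover biased estimators and all ways of pooling across subjects and periods.

***Contributions.*** First, we show that the minimax rate in $T$ changes at a finite number of subjects. Under uniform randomization we locate this number within a constant factor for $K\ge 3$, and within a factor approaching $1-2/K$ for weak time effects. The estimator has no tuning parameter.

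Second, we introduce a *reproduction number*, which measures how much later variance is generated by one unit of present variance. Near a time-homogeneous baseline it determines the threshold exactly, provided the information in one period does not depend on the subjects' current observations.

Third, we show that the two inhomogeneities interact. In the model without a main effect, individual effects alone require one subject and time effects alone require order $\log H$. Together they require order $H$.

Our forward recursion is a version of that of Xie et al. (2019). Its analysis uses mean-square stability under multiplicative noise, as in Athans et al. (1977). The main lower bound combines products of scores (Bhattacharyya, 1946; see Bonhomme et al., 2024, for panel models) with moment-matching priors (Lepski et al., 1999). Encoding a parity in time-varying transitions, as we do in Theorem 3, goes back to Abbasi-Yadkori et al. (2013).

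***Organization.*** Section 2 presents the model, Section 3 the estimator and Section 4 the results. All proofs are in the supplementary material that follows.

## 2 Decision Processes with Action-dependent Latent Effects

***Data.*** We observe $(O_{i,t},A_{i,t},O_{i,t+1})$ for $1\le i\le N$ and $1\le t\le T$, where $N\ge2$ is fixed. The observation space $\mathcal O$ has $S$ elements and the action space $\mathcal A$ has $K\ge2$. Initial observations are treated as fixed.

The reward is $R_{i,t}=r(O_{i,t+1})$ for a known nonconstant $r:\mathcal O\to[0,1]$. A discrete reward can always be appended to the observation to achieve this.

Write $X_{i,t}=(O_{i,t},A_{i,t})$, and let $Y_{i,t}$ be the indicator row vector of $O_{i,t+1}$. Let $\mathcal F_t$ be the history up to and including $\mathbf O_t=(O_{1,t},\dots,O_{N,t})$. Given $\mathcal F_t$, the subjects act and move independently, and $A_{i,t}\sim b(\cdot\mid O_{i,t})$ for a known positive $b$. Randomization is *uniform* if $b\equiv1/K$.

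***Model.*** Distributions are row vectors, and $\mathcal Z$ denotes the row vectors in $\mathbb R^S$ that sum to zero. Following Section 3.2 of Bian et al. (2023), the law of $O_{i,t+1}$ given $X_{i,t}=(o,a)$ is

$$p_{i,t}(o,a)=\pi_u\,p_{u_i,a}+\pi_v\,p_{v_t,a}+\pi_0\,p_0(o,a).\tag{1}$$

The weights are nonnegative and sum to one. The three components are unknown distributions, and the sequence of time effects is arbitrary and nonrandom. In particular,

$$p_{i,t}(o,a)=g_i(o,a)+f_t(a),\qquad f_t(a)\in\mathcal Z,\tag{2}$$

for some probability vectors $g_i(o,a)$.

***Estimands.*** Fix a target policy $\pi$. Let $\Pi$ be the $S\times K$ matrix with entries $\pi(a\mid o)$, and let $\Pi_a$ be its $a$th column. The target transition matrix $P_{i,t}$ has rows $\sum_a\pi(a\mid o)p_{i,t}(o,a)$. We estimate

$$\eta_i^\pi=\frac1T\sum_{t=1}^T\mathbb E^\pi R_{i,t},\qquad \eta^\pi=\frac1N\sum_{i=1}^N\eta_i^\pi .$$

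**Remark 1.** The two-way decomposition of the Q-function stated by Bian et al. (2023) for model (1) fails in general when $\pi$ depends on the observation. Take $\mathcal O=\mathcal A=\{\pm1\}$, $r(o)=(1+o)/2$ and the policy $a=o$. Let $\mathbb E(O_{i,t+1}\mid A_{i,t}=a)=(\alpha_i+\beta_t)a$. Then

$$\mathbb E^\pi(R_{i,t}\mid A_{i,t-1}=a)=\tfrac12+\tfrac a2(\alpha_i+\beta_{t-1})(\alpha_i+\beta_t),$$

which contains the interaction $\alpha_i(\beta_{t-1}+\beta_t)$. This does not affect their Proposition 1, which concerns action-independent effects.

## 3 Estimation

The parameters $g_i$ can be learned over time, up to a shift that is absorbed by $f_t$. The parameters $f_t$ cannot. We estimate the former consistently and the latter without bias.

***Time-invariant part.*** Given a set of past periods, let $\widehat D(j,o;j',o';a)$ be the average of $Y_{j,s}-Y_{j',s}$ over those $s$ with $X_{j,s}=(o,a)$ and $X_{j',s}=(o',a)$. The time effect cancels in this difference.

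Fix an observation $o_*$, and let $\widehat\ell(a)$ be the average of $Y_{1,s}$ over those $s$ with $X_{1,s}=(o_*,a)$. Empty averages are set to zero for $\widehat D$, and to the uniform distribution $\bar e$ for $\widehat\ell$. Put

$$\widehat g_j(o,a)=\widehat\ell(a)+\widehat D(j,o;1,o_*;a)\quad(j\ne1),\qquad
\widehat g_1(o,a)=\widehat g_2(o_*,a)+\widehat D(1,o;2,o_*;a).\tag{3}$$

***Time effects.*** Let $W_{j,a,t}$ be bounded $\mathcal F_t$-measurable linear maps on $\mathcal Z$ such that $\sum_j b(a\mid O_{j,t})W_{j,a,t}$ is the identity. Under uniform randomization, the *equal weights* multiply by $K/N$. Define

$$\widehat f_t(a)=\sum_{j=1}^N\mathbb I(A_{j,t}=a)\{Y_{j,t}-\widehat g_j(X_{j,t})\}W_{j,a,t},\qquad
\widehat P_{i,t}(o,\cdot)=\sum_a\pi(a\mid o)\{\widehat g_i(o,a)+\widehat f_t(a)\}.\tag{4}$$

The rows of $\widehat P_{i,t}$ sum to one but may have negative entries. We do not project them onto the simplex, because that would add a bias in every period.

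**Algorithm 1.** For each $k\ge1$ with $2^k\le T$, let $I_k=\{2^k,\dots,2^{k+1}-1\}\cap[1,T]$.

1. Compute (3) from the periods before $2^k$.
2. Start from $\widehat d_{2^k}=\bar e$. For $t\in I_k$, compute (4) and set $\widehat d_{t+1}=\widehat d_t\widehat P_{i,t}$.
3. Let $\widehat J_k$ be $\sum_{t\in I_k}\widehat d_{t+1}r$, truncated to $[0,|I_k|]$.

Return $\widehat\eta_i^\pi=T^{-1}\sum_k\widehat J_k$ and $\widehat\eta^\pi=N^{-1}\sum_i\widehat\eta_i^\pi$.

## 4 Theoretical Results

***Summary.*** Theorem 1 locates the critical number of subjects in the worst case. Theorem 2 gives a criterion for a given baseline. Theorem 3 treats time effects alone. We use two assumptions.

**Assumption 1 (Mixing).** For some $\gamma\in(0,1)$ and all $i,t$, any two of the distributions $p_{i,t}(o,a)$ are within total variation distance $\gamma$.

**Assumption 2 (Coverage).** Every entry of every $p_{i,t}(o,a)$ is at least $\lambda>0$.

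We call $H=1/(1-\gamma^2)$ the *effective horizon*. For $\epsilon\in(0,1]$, let $\mathcal M(\gamma,\lambda,\epsilon)$ consist of the models (1) that satisfy both assumptions and have $\pi_v\le\epsilon$. The choice $\epsilon=1$ leaves the time effects unrestricted.

An estimand is *parametric* over a class if its minimax mean squared error is $O(1/T)$. It is *polynomially slower* if that error is at least $T^{-1+c}$ for some $c>0$ and all large $T$. The lower bounds in Theorems 1 and 3 use the *matching policy*, for which $\mathcal O=\mathcal A$ and $\pi(o\mid o)=1$.

***Results.***

**Theorem 1 (Critical number of subjects).** Suppose randomization is uniform.

(i) If $N>(K-1+2K\epsilon^2)H$, then for every target policy, Algorithm 1 with equal weights estimates each $\eta_i^\pi$ and $\eta^\pi$ with mean squared error $O(1/T)$, uniformly over $\mathcal M(\gamma,\lambda,\epsilon)$.

(ii) Let $K\ge3$, $\lambda\le(1-\gamma)/K$, and let $\pi$ be the matching policy. If $N\le(K-1)(1-2/K)H$, then $\eta_1^\pi$ and $\eta^\pi$ are polynomially slower over $\mathcal M(\gamma,\lambda,\epsilon)$ for every $\epsilon>0$. This remains true when it is known that $\pi_0=0$.

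Thus $N>3KH$ always suffices. The threshold in (ii) does not shrink with $\epsilon$, although at $\epsilon=0$ each subject follows a stationary MDP and one trajectory is enough.

We next turn to individual environments. A *baseline* $g^\circ$ is a model (1) with $\pi_v>0$ whose time effect is constant in $t$ and has positive entries. Let $\mathcal M_\delta(g^\circ)$ consist of the models (1) whose transition probabilities are all within $\delta$ of those of $g^\circ$. Let $P_i$ be the target transition matrix of subject $i$ at the baseline.

For a positive distribution $p$, the covariance matrix $\Sigma(p)=\operatorname{diag}(p)-p^\top p$ is invertible on $\mathcal Z$, and $f\Sigma(p)^{-1}f^\top=\sum_yf(y)^2/p(y)$ for $f\in\mathcal Z$. All inverses below are taken on $\mathcal Z$ and annihilate constant vectors. Given $\mathbf O_t=\mathbf o$, the Fisher information about $f_t(a)$ in one period is

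$$\mathcal I_a(\mathbf o)=\sum_{j=1}^Nb(a\mid o_j)\,\Sigma\{g_j^\circ(o_j,a)\}^{-1}.$$

For any family $\mathcal I=(\mathcal I_a)_a$ of positive definite operators on $\mathcal Z$, define $K\times K$ matrices

$$\Gamma^{(l)}_{a,a'}=(P_i^l\Pi_{a'})^\top\mathcal I_a^{-1}(P_i^l\Pi_{a'}),\qquad\Gamma=\sum_{l\ge0}\Gamma^{(l)}.$$

The *reproduction number* $\mathcal R_i(\mathcal I)$ is the spectral radius of $\Gamma$.

To interpret it, note that an error in the estimated probability of action $a$ multiplies the noise in $\widehat f_t(a)$. The product perturbs the estimated probability of action $a'$ in all later periods, and $\Gamma_{a,a'}$ is the total variance passed on. If $\pi$ ignores the observation, then $\Gamma=0$.

**Theorem 2 (Reproduction number).** Fix a baseline, a target policy and any known positive $b$. Let $\underline{\mathcal I}$ and $\overline{\mathcal I}$ be positive definite families with $\underline{\mathcal I}_a\preceq\mathcal I_a(\mathbf o)\preceq\overline{\mathcal I}_a$ for all $a$ and $\mathbf o$.

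(i) If $\mathcal R_i(\underline{\mathcal I})<1$, then $\eta_i^\pi$ is parametric over $\mathcal M_\delta(g^\circ)$ for all sufficiently small $\delta$.

(ii) If $\mathcal R_i(\overline{\mathcal I})>1$, then $\eta_i^\pi$ is polynomially slower over $\mathcal M_\delta(g^\circ)$ for every $\delta>0$. This remains true when only the time effects are unknown.

If the baseline has $\pi_0=0$ and $b$ does not depend on the observation, then $\mathcal I_a(\mathbf o)$ is free of $\mathbf o$. We may then take $\underline{\mathcal I}=\overline{\mathcal I}$, and the threshold is exactly $\mathcal R_i=1$. The estimator in (i) is Algorithm 1 with weights computed from the baseline.

**Corollary 1 (Identical subjects).** Let randomization be uniform, $\pi$ be deterministic, and the baseline have $\pi_u=\pi_0=0$. Then $\mathcal R_i<K/N$. If $\pi$ uses all actions equally often in the long run, then $\mathcal R_i=(K-1)/N$.

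Near such a baseline, $K$ subjects suffice however slowly the process mixes. A subject whose state persists has transitions with little noise, and the two effects cancel. Individual effects break this cancellation, because a persistent subject may have to borrow transitions from noisy ones. The next theorem shows that even arbitrary time effects are much less costly on their own.

**Theorem 3 (Time effects alone).** Suppose randomization is uniform, and consider the models in $\mathcal M(\gamma,\lambda,1)$ with $\pi_u=\pi_0=0$.

(i) If $N\ge4K\log(5SH)$, then each $\eta_i^\pi$ and $\eta^\pi$ are parametric for every target policy.

(ii) Let $K\ge3$, $\lambda\le(1-\gamma)/K$, and let $\pi$ be the matching policy. Put $q=1-(1-2/K)^N$. If $q<\gamma^2$, the minimax mean squared error for each $\eta_i^\pi$ and $\eta^\pi$ is at least $cT^{-\kappa}/\log^2T$ for some $c>0$ and all large $T$, where $\kappa=\log\gamma^2/\log q<1$. The condition holds whenever $N<\frac{K-2}2\log H$.

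For example, take $\pi_0=0$, the matching policy with $K=5$, and $H=500$. With time effects alone, 189 subjects are enough. Once individual effects are allowed, 1200 are not.

**Remark 2.** We do not determine the exact exponent below the threshold or the behavior at $\mathcal R_i=1$. When the information depends on $\mathbf o$, Theorem 2 only brackets the threshold. Constants in the $O(1/T)$ bounds may depend on $N$.

## Supplementary Material

Below, $c$ and $C$ are positive constants that do not depend on $T$ or on the unknown member of the class. The norm $\|\cdot\|$ is Euclidean. We repeatedly use two facts for vectors $x$ that sum to zero:

- $\|x\|^2\le\frac12\|x\|_1^2$.
- $\|xP\|_1\le\gamma\|x\|_1$ whenever the rows of the stochastic matrix $P$ are pairwise within total variation $\gamma$.

### A Upper Bounds

#### A.1 A stability lemma

**Lemma 1.** Let $P_1,\dots,P_n$ be stochastic matrices whose rows are pairwise within total variation $\gamma<1$. Let $\widehat P_t$ be bounded $\mathcal F_{t+1}$-measurable matrices with unit row sums and $\|\mathbb E(\widehat P_t\mid\mathcal F_t)-P_t\|\le\beta$. Suppose there are nonrandom norms $|\cdot|_t$ on $\mathcal Z$, uniformly equivalent to $\|\cdot\|$, and $\rho<1$ such that

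$$\mathbb E(|x\widehat P_t|_{t+1}^2\mid\mathcal F_t)\le\rho^2|x|_t^2\qquad(x\in\mathcal Z).\tag{5}$$

Start $d_{t+1}=d_tP_t$ and $\widehat d_{t+1}=\widehat d_t\widehat P_t$ from any two distributions. Then

$$\mathbb E\Big\{\sum_{t\le n}(\widehat d_{t+1}-d_{t+1})r\Big\}^2\le C(n+n^2\beta^2).$$

*Proof.* The error $h_t=\widehat d_t-d_t$ lies in $\mathcal Z$ and satisfies $h_{t+1}=h_t\widehat P_t+d_t(\widehat P_t-P_t)$. By (5) and Minkowski's inequality,

$$(\mathbb E|h_{t+1}|_{t+1}^2)^{1/2}\le\rho(\mathbb E|h_t|_t^2)^{1/2}+C.$$

Hence $\sup_t\mathbb E\|\widehat d_t\|^2\le C$.

We also have $h_{t+1}=h_tP_t+\widehat d_t(\widehat P_t-P_t)$. With $V_t=r+\sum_{s=t+1}^nP_{t+1}\cdots P_sr$, this gives

$$\sum_{t\le n}h_{t+1}r=h_1P_1V_1+\sum_{t\le n}\widehat d_t(\widehat P_t-P_t)V_t.\tag{6}$$

Each $V_t$ has oscillation at most $1/(1-\gamma)$, and the rows of $\widehat P_t-P_t$ sum to zero. So each summand is a martingale difference with bounded second moment, plus a term of size at most $C\beta\|\widehat d_t\|$. The bound follows. ∎

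#### A.2 Reduction to a contraction property

Consider block $k$. Let $\widetilde g_j(o,a)$ be the average of $p_{j,s}(o,a)$ over the periods used in $\widehat\ell(a)$, or $p_{j,1}(o,a)$ if there are none. These periods depend on $a$ only. By (2),

$$p_{j,t}(o,a)=\widetilde g_j(o,a)+\widetilde f_t(a),\qquad\widetilde f_t(a)\in\mathcal Z,\qquad\|\widetilde f_t(a)\|_1\le2\pi_v.$$

Let $\beta_k=\max_{j,o,a}\|\widehat g_j(o,a)-\widetilde g_j(o,a)\|$. Each average in (3) differs from the same expression in $\widetilde g$ by a martingale with bounded increments, divided by a count. By Assumption 2, every period after the first adds to the count with conditional probability at least $(\lambda\min b)^2$. By Azuma's inequality, the count exceeds $c2^k$ except with probability $Ce^{-c2^k}$. The martingale has second moment at most $C2^k$, so

$$\mathbb E\beta_k^2\le C2^{-k}.\tag{7}$$

Let $\widetilde P_t$ be the matrix in (4) for subject $i$, with $\widetilde g$ in place of $\widehat g$. The normalization of the weights gives

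$$\widetilde P_t=P_{i,t}+\Pi Z_t,\qquad\mathbb E(Z_t\mid\mathcal F_t)=0,$$

where the $K\times S$ matrix $Z_t$ has rows in $\mathcal Z$. Also $\|\widehat P_{i,t}-\widetilde P_t\|\le C\beta_k$.

**Lemma 2.** If $\widetilde P_t$ satisfies (5), with constants uniform over the class, then Algorithm 1 estimates $\eta_i^\pi$ with mean squared error $O(1/T)$.

*Proof.* There is a constant $\beta_*>0$ such that $\widehat P_{i,t}$ satisfies (5), with a slightly larger $\rho$, whenever $\beta_k\le\beta_*$. Let $J_k=\sum_{t\in I_k}\mathbb E^\pi R_{i,t}$.

On $\{\beta_k\le\beta_*\}$, Lemma 1 applied conditionally on $\mathcal F_{2^k}$ bounds the mean squared error of $\widehat J_k$ by $C(2^k+4^k\beta_k^2)$. The complementary event has probability at most $C2^{-k}$ by (7), and on it $|\widehat J_k-J_k|\le2^k$.

Hence $\mathbb E(\widehat J_k-J_k)^2\le C2^k$. Summing the $L^2$ norms over $k$ gives $C\sqrt T$. The omitted first period contributes at most one. ∎

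#### A.3 Proof of Theorem 1(i)

Drop the index $i$. Write $P_{t:l}=P_t\cdots P_{t+l-1}$, with $P_{t:0}=I$ and $P_t=P_T$ for $t>T$. For a small $\nu>0$, define

$$|x|_t^2=\sum_{l\ge0}\big(\|xP_{t:l}\Pi\|^2+\nu\|xP_{t:l}\|^2\big).$$

These norms are uniformly equivalent to $\|\cdot\|$ on $\mathcal Z$. Put $w=x\Pi$. Since $Z_t$ is conditionally centered,

$$\mathbb E(|x\widetilde P_t|_{t+1}^2\mid\mathcal F_t)=|x|_t^2-\|w\|^2-\nu\|x\|^2+\mathbb E(|wZ_t|_{t+1}^2\mid\mathcal F_t).\tag{8}$$

Let $G=P_{t+1:l}\Pi$. Its rows lie in a $(K-1)$-dimensional affine space, and their squared distances are at most $2\gamma^{2l}$. By Jung's (1901) theorem, a subset of $\mathbb R^{K-1}$ with diameter $D$ lies in a ball of squared radius $D^2(K-1)/(2K)$. So the conditional variance of $Y_{j,t}G$ is at most $\gamma^{2l}(K-1)/K$. Moreover $\|\widetilde f_t(a)G\|^2\le2\epsilon^2\gamma^{2l}$. Therefore

$$\mathbb E\big[\|\{Y_{j,t}-\widetilde g_j(X_{j,t})\}G\|^2\,\big|\,\mathcal F_t,A_{j,t}\big]\le\gamma^{2l}\Big(\frac{K-1}K+2\epsilon^2\Big).$$

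The vector $wZ_t$ is the centered sum of the conditionally independent terms $(K/N)\,w(A_{j,t})\{Y_{j,t}-\widetilde g_j(X_{j,t})\}$. Using $\mathbb E\,w(A_{j,t})^2=\|w\|^2/K$ and summing over $l$, we obtain

$$\mathbb E(|wZ_t|_{t+1}^2\mid\mathcal F_t)\le\Big\{\frac{(K-1+2K\epsilon^2)H}N+C\nu\Big\}\|w\|^2,$$

with $C$ independent of $\nu$. For small $\nu$ the factor in braces is at most one. Then (8) is at most $|x|_t^2-\nu\|x\|^2$, which gives (5). Lemma 2 handles each $\eta_i^\pi$, and averaging handles $\eta^\pi$. ∎

#### A.4 Proof of Theorem 2(i)

For small $\delta$, Assumptions 1 and 2 hold on $\mathcal M_\delta(g^\circ)$ for some $\gamma$ and $\lambda$. Take the weights

$$W_{j,a,t}=\Sigma\{g_j^\circ(O_{j,t},a)\}^{-1}\mathcal I_a(\mathbf O_t)^{-1}.$$

Define the scores

$$U_t(a)=\sum_j\mathbb I(A_{j,t}=a)\{Y_{j,t}-g_j^\circ(X_{j,t})\}\Sigma\{g_j^\circ(X_{j,t})\}^{-1}.\tag{9}$$

At the baseline, given $\mathcal F_t$, they are centered, uncorrelated across $a$, and have covariances $\mathcal I_a(\mathbf O_t)$.

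First let $\delta=0$. Then $Z_t(a)=U_t(a)\mathcal I_a(\mathbf O_t)^{-1}$, so the conditional covariance of $wZ_t$ is at most $\sum_aw(a)^2\underline{\mathcal I}_a^{-1}$. Let $\Gamma$ be built from $\underline{\mathcal I}$, and put $\omega=(I-\Gamma)^{-1}\mathbf 1$. Then $\omega\ge\mathbf 1$ and $\Gamma\omega=\omega-\mathbf 1$. Use the norm

$$|x|^2=\sum_{l\ge0}\Big\{\sum_a\omega_a(xP_i^l\Pi_a)^2+\nu\|xP_i^l\|^2\Big\}.$$

For $w=x\Pi$ and small $\nu$,

$$\mathbb E(|wZ_t|^2\mid\mathcal F_t)\le\sum_aw(a)^2\{(\Gamma\omega)_a+C\nu\}\le\sum_a\omega_aw(a)^2.$$

As in (8), this yields $\mathbb E(|x\widetilde P_t|^2\mid\mathcal F_t)\le|x|^2-\nu\|x\|^2$.

For each of the finitely many values of $\mathbf O_t$, the left side is a quadratic form in $x$ whose coefficients are polynomials in $p_{\cdot,t}$ and $\widetilde g$. Both are within $\delta$ of $g^\circ$. So (5) persists for small $\delta$, and Lemma 2 applies. ∎

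#### A.5 Proof of Theorem 3(i)

All subjects share a law $M_t(a)$ for the next observation after action $a$. Fix $t$ and drop it from the notation. Let $E_a$ be the event that some subject takes action $a$. Its complement has probability $\zeta=(1-1/K)^N\le e^{-N/K}\le1/2$.

On $E_a$, let $Y(a)$ be the outcome of the first such subject. Define

$$\widehat M(a)=\bar e+\frac{\mathbb I(E_a)}{1-\zeta}\{Y(a)-\bar e\},\qquad\widehat P_t=\Pi\widehat M.$$

This matrix is conditionally unbiased and has unit row sums.

For the analysis, draw $Y(a)$ independently from $M(a)$ when $E_a$ fails. Let $M^*$ be the matrix with rows $Y(a)$, which are then independent. We have

$$\mathbb E\|\widehat M(a)-Y(a)\|_1^2\le4\zeta/(1-\zeta)\le8\zeta.$$

For $a\ne a'$, Assumption 1 and the Cauchy–Schwarz inequality give

$$\mathbb P\{Y(a)=Y(a')\}\ge\sum_y\min\{M(a,y),M(a',y)\}^2\ge\frac{(1-\gamma)^2}S\ge\chi:=\frac1{4SH^2}.$$

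For $x\in\mathcal Z$, the vector $w=x\Pi$ is $\|w\|_1/2$ times a mixture of differences of distinct unit vectors. Hence

$$\mathbb E\|wM^*\|_1^2\le\|w\|_1\,\mathbb E\|wM^*\|_1\le(1-\chi)\|w\|_1^2.$$

Since $\|w\|_1\le\|x\|_1$, condition (5) holds in the $\ell_1$ norm with $\rho=\sqrt{1-\chi}+\sqrt{8\zeta}$. The assumption on $N$ gives $\zeta<\chi^2/32$, so $\rho<1$. Apply Lemma 1 with $n=T$ and $\beta=0$ to the estimator $T^{-1}\sum_t\widehat d_{t+1}r$. ∎

### B Lower Bounds

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form.

**Lemma 3.** Suppose two priors on a class induce laws of the data with Kullback–Leibler divergence at most $1/8$. Suppose that under them $T\eta$ has means at least $\Delta$ apart and variances $o(\Delta^2)$. Then the minimax mean squared error for $\eta$ is at least $\Delta^2/(64T^2)$ for large $T$.

*Proof.* Given an estimator, choose the prior whose mean is closer to $T\widehat\eta$. By Pinsker's inequality, this test errs with probability at least $3/8$ under one of the priors. By Chebyshev's inequality, $T\eta$ is within $\Delta/4$ of its mean with probability $1-o(1)$. So under that prior, $|T\widehat\eta-T\eta|\ge\Delta/4$ with probability at least $1/4$. ∎

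#### B.1 Proof of Theorem 2(ii)

Write $P=P_i$ and $B_a=\overline{\mathcal I}_a^{-1}$, and build $\Gamma$ from $\overline{\mathcal I}$. Let $d$ be the stationary distribution of $P$, which is positive. Put $V=\sum_{l\ge0}\{P^lr-(dr)\mathbf 1\}$. Since $r$ is nonconstant, so is $V$, and $V^\top B_aV>0$ for every $a$.

We view $f\in\mathcal Z^K$ as a $K\times S$ matrix. Let $\mathcal B$ be a ball around zero so small that $g^\circ+f_t$ belongs to the class whenever all $f_t\in\mathcal B$. Only the time effects vary in this submodel.

**Step 1: the effect of a block grows exponentially in mean square.** For a block of $m$ periods, define

$$\theta(f_1,\dots,f_m)=\sum_{t=1}^md_t(f)\Pi f_tV,\qquad d_1(f)=d,\qquad d_{t+1}(f)=d_t(f)(P+\Pi f_t).$$

This function is affine in each $f_t$, and $|\theta|\le Cm$ on $\mathcal B^m$.

Let $\xi_1,\dots,\xi_m$ be independent centered Gaussian matrices with independent rows, where row $a$ has covariance $B_a$. Put $\sigma_m^2=\mathbb E\theta(\xi)^2$ and $y_t(a)=\mathbb E\{d_t(\xi)\Pi_a\}^2$. The terms of

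$$d_t(\xi)=d+\sum_{s<t}d_s(\xi)\Pi\xi_sP^{t-1-s}$$

are orthogonal, and so are those of $\theta(\xi)$. Hence

$$y_t(a')=(d\Pi_{a'})^2+\sum_{s<t}\sum_ay_s(a)\Gamma^{(t-1-s)}_{a,a'},\qquad\sigma_m^2=\sum_{t\le m}\sum_ay_t(a)V^\top B_aV.\tag{10}$$

Since $\mathcal R_i(\overline{\mathcal I})>1$, there are $L$ and $z>1$ such that $\sum_{l<L}z^{-l-1}\Gamma^{(l)}$ has spectral radius at least one. Let $\psi\ge0$ be a corresponding nonzero left Perron vector.

If $\psi(a)>0$, then $\Pi_a\ne0$, so $y_t(a)\ge(d\Pi_a)^2>0$. Thus $y_t\ge cz^t\psi$ for $t\le L$. By (10) and induction, the same holds for every $t$. We conclude that

$$\sigma_m^2\ge cz^m.\tag{11}$$

**Step 2: a signed measure with a large effect on the value and a small effect on the data.** For a polynomial $\phi$ on $\mathcal Z^K$, let $\nabla_a\phi\in\mathcal Z$ be its gradient at zero with respect to row $a$. Let $\mathcal L\phi$ be $\Pi$ times the matrix with rows $(\nabla_a\phi)B_a$.

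Because $\mathcal B$ has nonempty interior, every linear functional on polynomials of degree at most $N$ is a finite combination of evaluations at points of $\mathcal B$. Apply this to the entries of $\mathcal L$ and take products. We obtain a finitely supported signed measure $\mu$ on $\mathcal B^m$, with total variation at most $C_1^m$ for a constant $C_1\ge2$, such that

$$\int\prod_{t=1}^m\phi_t(f_t)\,d\mu=\sum_{t=1}^md\Big[\prod_{s<t}\{\phi_s(0)P+\mathcal L\phi_s\}\Big](\mathcal L\phi_t)V\prod_{s>t}\phi_s(0)\tag{12}$$

for all such polynomials $\phi_1,\dots,\phi_m$. Matrix products are in increasing order of $s$. Taking every $\phi_t=1$ shows that $\mu$ has total mass zero.

For affine $\phi$, we have $\phi(0)=\mathbb E\phi(\xi_1)$ and $\mathcal L\phi=\mathbb E\{\phi(\xi_1)\Pi\xi_1\}$. By (12) and linearity, every function $\vartheta$ that is affine in each $f_t$ satisfies

$$\int\vartheta\,d\mu=\mathbb E\{\vartheta(\xi)\theta(\xi)\}.\tag{13}$$

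In particular, $\int\theta\,d\mu=\sigma_m^2$.

The likelihood ratio of period $t$ against the baseline is

$$L_t(f)=\prod_{j=1}^N\Big\{1+\frac{f(A_{j,t},O_{j,t+1})}{g_j^\circ(O_{j,t+1}\mid X_{j,t})}\Big\}.$$

It is a polynomial of degree at most $N$, with $L_t(0)=1$ and $\nabla_aL_t=U_t(a)$ as in (9). So (12) gives

$$F:=\int\prod_tL_t(f_t)\,d\mu=\theta(Z_1,\dots,Z_m),\qquad Z_t(a)=U_t(a)B_a.$$

At the baseline, given the past, the rows of $Z_t$ are centered and uncorrelated. Their covariances are $B_a\mathcal I_a(\mathbf O_t)B_a\preceq B_a$. The calculation leading to (10) therefore holds for $Z$ with "$\le$" in place of "$=$". By induction on $t$,

$$\mathbb E F^2\le\sigma_m^2\tag{14}$$

at the baseline, whatever the observations at the start of the block.

**Step 3: the priors.** Let $m=\lfloor\log T/(8\log C_1)\rfloor$ and $\ell=\lceil C_2\log T\rceil$, with $C_2$ large. Form $n=\lfloor T/(m+2\ell)\rfloor$ disjoint stretches. Each consists of a block of $m$ periods with $\ell$ periods on either side. Set $f_t=0$ outside the blocks.

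Write $\mu=\mu_+-\mu_-$, where both parts have mass $M\le C_1^m\le T^{1/8}$. Put $\tau=1/(4\sqrt n\,\sigma_m)$. For large $T$ we have $\tau M\le1/2$. Under the two priors, the blocks are independent with laws

$$\Lambda_\pm=(1-\tau M)\delta_0+\tau\mu_\pm.$$

Given the past, the two mixture likelihood ratios of a block differ by $\tau F$, and both are at least $1/2$. By (14), their conditional $\chi^2$ divergence is at most $2\tau^2\sigma_m^2$. By the chain rule, the total Kullback–Leibler divergence is at most $2n\tau^2\sigma_m^2=1/8$.

Let $\eta_i^\circ$ be the baseline value, and let $d_t$ be the law of $O_{i,t}$ under $\pi$ in the perturbed model. The identity (6) gives

$$T(\eta_i^\pi-\eta_i^\circ)=\sum_td_t\Pi f_t\sum_{l=0}^{T-t}P^lr.$$

At the start of each block, $d_t$ is within $O(1/T)$ of $d$, by the choice of $\ell$. Within a block, the inner sum is within $O(1/T)$ of $V$, up to a constant vector. Therefore

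$$T\eta_i^\pi=T\eta_i^\circ+\sum_{\text{blocks}}\theta(f_{\text{block}})+O(1).\tag{15}$$

By (13), the two prior means of (15) differ by $\sqrt n\,\sigma_m/4+O(1)$. The variances are $O(nm^2)$, which is $o(n\sigma_m^2)$ by (11). Lemma 3 now bounds the minimax risk below by

$$\frac{cn\sigma_m^2}{T^2}\ge\frac{cz^m}{T\log T}.$$

Since $z>1$ and $m$ is of order $\log T$, this exceeds $T^{-1+c'}$ for some $c'>0$ and all large $T$. ∎

#### B.2 Proof of Theorem 1(ii)

Here $\Pi=I$. Let $e_a$ be the $a$th unit row vector. For $\gamma_1\in(0,\gamma)$, take the baseline

$$g_1^\circ(o,a)=\gamma_1e_a+(1-\gamma_1)\bar e,\qquad g_j^\circ(o,a)=\bar e\quad(j\ge2).$$

It has the form (1) with $\pi_0=0$, $\pi_v=\min(\epsilon,1-\gamma_1)$ and a uniform time effect. Small perturbations of the time effect remain in $\mathcal M(\gamma,\lambda,\epsilon)$.

The information $\mathcal I_a$ is the quadratic form $\sum_y\alpha_yf(y)^2$ on $\mathcal Z$, where

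$$\alpha_y=N-1+\frac1{1-\gamma_1}\quad(y\ne a),\qquad\alpha_a\le N.$$

Its trace on $\mathcal Z$ is $(K-1)\bar\alpha$, where $\bar\alpha$ is the mean of the $\alpha_y$. By the arithmetic–harmonic mean inequality, $\operatorname{tr}\mathcal I_a^{-1}\ge(K-1)/\bar\alpha$.

Up to a constant vector, $P_1^l\Pi_{a'}$ equals $\gamma_1^le_{a'}^\top$. So row $a$ of $\Gamma$ sums to $\operatorname{tr}(\mathcal I_a^{-1})/(1-\gamma_1^2)$, and

$$\mathcal R_1\ge\frac{K-1}{\bar\alpha(1-\gamma_1^2)}.$$

At $\gamma_1=\gamma$, the inequality $1/(1-\gamma)<2H$ and the assumption on $N$ give

$$\bar\alpha<N+\frac{2(K-1)H}K\le(K-1)H.$$

By continuity, $\mathcal R_1>1$ for some $\gamma_1<\gamma$. Section B.1 then proves the claim for $\eta_1^\pi$.

For $\eta^\pi$, use the same priors, and put $\gamma_j=0$ for $j\ge2$. Expansion (15) holds for each subject $j$, with

$$\theta_j(f)=\frac1{1-\gamma_j}\sum_{k\ge1}\ \sum_{t_1<\dots<t_k}\gamma_j^{\,t_k-t_1-k+1}\ \bar e f_{t_1}\cdots f_{t_k}r,\qquad 0^0=1.$$

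The coefficients are nonnegative. Products over different index sets are orthogonal when evaluated at $\xi$. By (13), $\int\theta_j\,d\mu\ge0$ for every $j$, while $\int\theta_1\,d\mu=\sigma_m^2$.

The prior means of $T\eta^\pi$ therefore differ by at least $\sqrt n\,\sigma_m/(4N)-O(1)$. Lemma 3 applies as before. ∎

#### B.3 Proof of Theorem 3(ii)

Label the observations so that $r(1)\ne r(2)$. Let $m$ be the smallest integer with $q^m\le1/(8T)$, and form $n=\lfloor T/(m+1)\rfloor$ blocks of length $m+1$.

In the first period of each block, and in leftover periods, every action leads to $(1-\gamma)\bar e+\gamma e_1$. In the remaining periods $t=1,\dots,m$ of a block, action $a$ leads to $(1-\gamma)\bar e+\gamma e_a$. The exception is that the laws for actions 1 and 2 are exchanged when a sign $s_t$ equals $-1$. All these models are in the class.

Under the two priors, blocks are independent and the signs have probabilities $2^{-m}(1\pm\frac12s_1\cdots s_m)$. Under $\pi$, the total expected reward of a block is a constant plus

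$$\frac{r(1)-r(2)}2\sum_{t=1}^m\gamma^{t+1}s_1\cdots s_t.$$

So the prior means of $T\eta$ differ by at least $cn\gamma^m$, and the variances are $O(n)$. By the choice of $m$, we have $\gamma^{2m}=q^{m\kappa}\ge cT^{-\kappa}$. Since $\kappa<1$, the variances are negligible compared with the squared separation.

Reveal $s_t$ to the statistician whenever some subject takes action 1 or 2 in period $t$. This happens with probability $q$, independently across periods and independently of the signs. Given the actions and the revealed signs, the observations have the same law under both priors.

Any proper subset of a block's signs is uniform under both priors. If all are revealed, the conditional divergence is $\frac12\log3<1$. The total divergence is thus at most $nq^m\le1/8$. Lemma 3 gives the bound $cT^{-\kappa}/\log^2T$.

Finally, $1-q\ge\exp\{-2N/(K-2)\}$. So $N<\frac{K-2}2\log H$ implies $1-q>1-\gamma^2$. ∎

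#### B.4 Proof of Corollary 1

Let $M(a)$ be the common baseline law after action $a$, let $d$ be stationary for $P=P_i$, and put $\alpha=d\Pi$. Then $\mathcal I_a^{-1}=(K/N)\Sigma\{M(a)\}$. Since $\pi$ is deterministic, the law of total variance gives

$$\sum_a\alpha_a\operatorname{Var}_{M(a)}(\phi)=\operatorname{Var}_d(\phi)-\operatorname{Var}_d(P\phi)$$

for every function $\phi$. Take $\phi=P^l\Pi_{a'}$ and sum over $l$. The sum telescopes, so

$$(\alpha\Gamma)_{a'}=\frac KN\operatorname{Var}_d(\Pi_{a'})=\frac KN\alpha_{a'}(1-\alpha_{a'}).$$

Actions that $\pi$ never uses give zero columns of $\Gamma$ and can be deleted. On the others, $\alpha$ is positive. Hence $\mathcal R_i$ lies between the smallest and largest values of $K(1-\alpha_a)/N$ over those actions. Both claims follow. ∎
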